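# The critical exponent 5/12 for random errors in the forward–backward splitting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Dadashi and Postolache showed that a regularized forward–backward algorithm with error term $\gamma_ne_n$ converges strongly to the least-norm zero of a sum of monotone operators if $e_n\to0$. We determine how far this condition can be relaxed for errors that cancel at random. Let $\gamma_n$ be of order $n^{-\kappa}$, $0<\kappa\le1$, and let the other parameters obey the usual bounds. Let $e_n=\gamma_n^{-\theta}\xi_n$, where the $\xi_n$ are independent copies of a nonzero centred random vector with finite-dimensional range and finite moments. If $\theta<5/12$, almost every error sequence gives convergence for all solvable problems at once. If $\theta>5/12$ and the space is infinite-dimensional, almost every error sequence makes the iterates unbounded for some Lipschitz monotone operator that has a zero. The critical exponent is $1/2$ instead for a problem fixed in advance, for affine problems with a constant step size, and for convex programming. The endpoint $\theta=5/12$ is left open.

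**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 62L20

## 1 Introduction

Convex programs, variational inequalities and equilibrium problems lead to inclusions $0\in Ax+Bx$ in a real Hilbert space $H$, with $A$ inverse strongly monotone and $B$ maximal monotone. The usual methods rely on the resolvent $J_\lambda=(\mathrm{Id}+\lambda B)^{-1}$, which is seldom computed exactly. Rockafellar [15] allowed summable errors in the proximal point algorithm. Boikanyo and Moroşanu [2] and Yao and Shahzad [23] allowed nonsummable errors in strongly convergent variants. Dadashi and Postolache [6, Theorem 3.1] extended this approach to

$$
\begin{cases}w_n=J_{\lambda_n}(z_n-\lambda_nAz_n),\\ z_{n+1}=\alpha_nz_n+\beta_nw_n+\gamma_ne_n,\end{cases}\tag{1.1}
$$

where $\alpha_n+\beta_n+\gamma_n=1$. Their hypothesis on the errors is $e_n\to0$. Moroşanu [14] admits larger errors when the step sizes tend to infinity, and Le, Mordukhovich and Théra [11] obtain approximate solutions under bounded errors.

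The hypothesis $e_n\to0$ does not involve the operators, so a sequence satisfying it is harmless for every problem. To improve it one has to use cancellation: for $A=B=0$ and $e_n=e\ne0$, the iterates converge to the wrong point $e$.

Stochastic convergence theorems, such as those of Combettes and Pesquet [5] and Bravo and Cominetti [3], do use cancellation, but they discard a null set that may depend on the operator. The pathwise condition of Kushner and Clark [10] is necessary and sufficient for stochastic approximation under stability assumptions on the mean field [9, 20], which general monotone operators do not satisfy. Whether one null set serves all operators is a question of the type studied by Wiener and Wintner [22]. For linear operators it can be answered with von Neumann's inequality [19] and a Salem–Zygmund estimate [17]. We know of no earlier work that finds the critical size of such errors for nonlinear monotone operators.

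In this paper we find it for $e_n=\gamma_n^{-\theta}\xi_n$, where $\gamma_n\asymp n^{-\kappa}$ and the $\xi_n$ are i.i.d., centred, finite-dimensional and have finite moments. The exact assumptions are (a)–(d) below. Almost surely, convergence holds for the whole class when $\theta$ is below the following value, and fails when $\theta$ is above it.

| Class of solvable problems | Critical $\theta$ |
|---|---|
| all problems, $\dim H=\infty$ | $5/12$ |
| all monotone equilibrium problems, $\dim H=\infty$ | $5/12$ |
| all affine problems, $\lambda_n$ constant | $1/2$ |
| all composite convex programs | $1/2$ |

For a single problem chosen before the noise, convergence also holds for every $\theta<1/2$. Thus (1.1) tolerates unbounded errors simultaneously for all problems, but the limit of this tolerance cannot be detected with linear operators or convex functions.

The convergence proof averages over time shifts, in the manner of van der Corput [18]. The counterexample transports a profile that contains a multiple of the future errors, so that the errors reinforce it as they arrive. The transport operator is not monotone, but the law of large numbers makes it almost monotone along this one orbit. We then replace it by a monotone operator through Kirszbraun's theorem, a device familiar from performance estimation [16].

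Section 2 fixes the assumptions and collects four lemmas. Section 3 contains the convergence theorem and the matching counterexample. Section 4 treats equilibrium problems and convex programming.

## 2 Preliminaries

Fix $\alpha>0$. A *problem* is a pair $(A,B)$ in which $B$ is maximal monotone, $A\colon H\to H$ satisfies
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in H),$$
and $Z=(A+B)^{-1}(0)$ is nonempty. We write $q=P_Z(0)$. We take $A$ to be defined on all of $H$, since the errors can move the iterates out of any given subset. The operator $A+B$ is maximal monotone, and $J_\lambda(\mathrm{Id}-\lambda A)$ is nonexpansive for $0<\lambda\le2\alpha$; see [1].

The sequences $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\lambda_n$ are deterministic, with $\alpha_n+\beta_n+\gamma_n=1$. Throughout the paper we assume:

- (a) $\gamma_n\asymp n^{-\kappa}$ for some $0<\kappa\le1$;
- (b) $e_n=\gamma_n^{-\theta}\xi_n$, where $\theta\in\mathbb R$ and the $\xi_n$ are i.i.d. vectors in a finite-dimensional subspace $H_0$, with $\mathbb E\xi_1=0$ and $0<\mathbb E\|\xi_1\|^p<\infty$ for all $p\ge1$;
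- (c) $0<\inf\beta_n\le\sup\beta_n<1$;
- (d) $\inf\lambda_n>0$ and $\lambda_n\le2\alpha$.

Here $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The positive constants $c,C$ may change from line to line.

**Definition 2.1** An error sequence is *admissible* for a class of problems if (1.1) converges strongly to $q$ for every problem in the class and every $z_1\in H$.

We divide the indices into *windows* $W_k=[n_k,n_{k+1})$, where $n_1=1$ and $n_{k+1}-n_k=N_k=\lceil n_k^\kappa\rceil$. Inside a window we write $N=N_k$ and put
$$
\sigma=N^{\theta-1},\qquad r_n=\gamma_ne_n,\qquad \tau_n=\beta_n\lambda_n,\qquad t_n=\sum_{n_k\le j<n}\tau_j .
$$
Since $n_{k+1}\le2n_k$, we have $\gamma_n\asymp1/N$ and $\gamma_n^{1-\theta}\asymp\sigma$ on the window. Also $\tau_n\asymp1$ and $N_k\ge k^\kappa$. The products $\pi_k=\prod_{n\in W_k}(1-\gamma_n)$ are bounded away from $0$ and $1$.

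For an orbit of (1.1), set
$$
x_n=z_n-q,\qquad g_n=\frac{z_n-w_n}{\lambda_n},\qquad \nu_n=\langle g_n,x_n\rangle,\qquad v_n=g_n+\frac{\gamma_n}{\tau_n}z_n .
$$
Then
$$x_{n+1}=x_n-\tau_nv_n+r_n.\tag{2.1}$$

**Lemma 2.2** *For all $n,m$,*
$$
\nu_n\ge\tfrac12\lambda_n\|g_n\|^2,\qquad \langle g_n,x_m\rangle+\langle g_m,x_n\rangle\le C(\nu_n+\nu_m).\tag{2.2}
$$

*Proof* Let $\Delta$ denote the difference between the indices $n$ and $m$, and put $p=\Delta z-\Delta w=\lambda_ng_n-\lambda_mg_m$. Since $g_n-Az_n\in Bw_n$,
$$
\langle\Delta g,\Delta w\rangle\ge\langle\Delta Az,\Delta z-p\rangle\ge-\frac{\|p\|^2}{4\alpha}.
$$
Hence $\langle\Delta g,\Delta z\rangle\ge\langle\Delta g,p\rangle-\|p\|^2/(4\alpha)$. The same computation with $(q,q,0)$ in place of $(z_m,w_m,g_m)$ gives the first inequality. In general it gives $\langle\Delta g,\Delta z\rangle\ge-C(\|g_n\|^2+\|g_m\|^2)$, and the second inequality follows. □

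For each window define
$$
Q^2=Q_k^2=1+\|q\|^2+\max_{n_k\le n\le n_{k+1}}\|x_n\|^2+\sum_{n\in W_k}\nu_n,\qquad \mu_n=\nu_n+\|r_n\|^2+\frac{Q^2}N .
$$
By (2.1) and (2.2),
$$
\|g_n\|^2+\|x_{n+1}-x_n\|^2+Q\|v_n-g_n\|\lesssim\mu_n .\tag{2.3}
$$
Moreover, $\sum_{W_k}\mu_n\lesssim Q^2$ whenever $\sum_{W_k}\|r_n\|^2\le1$.

The next lemma is deterministic. Its weak compactness step is standard for such algorithms; compare [12].

**Lemma 2.3** *Suppose that, as $k\to\infty$,*
$$
\sum_{n\in W_k}\|r_n\|^2\to0,\qquad \max_{n_k<n'\le n_{k+1}}\Big|\sum_{n_k\le n<n'}\langle r_n,x_n\rangle\Big|=o(Q_k^2).
$$
*Then $z_n\to q$.*

*Proof* We have $x_{n+1}=(1-\gamma_n)x_n-\tau_ng_n+(r_n-\gamma_nq)$. By (2.2),
$$
\|(1-\gamma_n)x_n-\tau_ng_n\|^2\le(1-\gamma_n)^2\|x_n\|^2-2\alpha_n\tau_n\nu_n .
$$
Since $\liminf\alpha_n>0$, Young's inequality gives, for large $n$,
$$
\|x_{n+1}\|^2\le(1-\tfrac32\gamma_n)\|x_n\|^2-c\nu_n-2\gamma_n\langle q,x_n\rangle+\varepsilon_n,\tag{2.4}
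$$
where $\varepsilon_n=2\langle r_n,x_n\rangle+C(\|r_n\|^2+\gamma_n^2)$. Constants in this proof may depend on the orbit. The partial sums of $\varepsilon_n$ in a window are $o(Q_k^2)$. By Abel summation, this remains true after inserting the weights $\prod_{n<j<n'}(1-\gamma_j)$.

Use $-2\langle q,x_n\rangle\le\frac12\|x_n\|^2+2\|q\|^2$ in (2.4). Summing gives $Q_k^2\lesssim1+\|x_{n_k}\|^2$ for large $k$. Iterating then gives
$$
\|x_{n_{k+1}}\|^2\le(\pi_k+o(1))\|x_{n_k}\|^2+C.
$$
Thus $(Q_k)$ is bounded.

For every $\delta>0$ there is $C_\delta$ such that $-\langle q,x_n\rangle\le\delta+C_\delta\nu_n$ for all $n$. Otherwise we could find indices along which $\nu_n\to0$, $-\langle q,x_n\rangle>\delta$ and $z_n\rightharpoonup z$. Along them, $w_n\rightharpoonup z$ and
$$(A+B)w_n\ni g_n+Aw_n-Az_n\to0.$$
Hence $z\in Z$, and $\langle q,z-q\rangle\ge0$ is a contradiction.

For large $n$, (2.4) now yields $\|x_{n+1}\|^2-2\delta\le(1-\gamma_n)(\|x_n\|^2-2\delta)+\varepsilon_n$. Iterating over whole windows, and then inside each window, gives $\limsup\|x_n\|^2\le2\delta$. □

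We write $X\prec Y$ if, almost surely, for every $\eta>0$ the bound $|X|\le N^\eta Y$ holds in all sufficiently late windows, uniformly in the indices and parameters on which $X$ depends. Let $\xi_n'$ and $\xi_n''$ denote two coordinates of $\xi_n$, possibly equal. The moment bounds below are of the type proved by Whittle [21].

**Lemma 2.4** *In each window consider a family of forms*
$$
X=\sum c_n\xi_n'\qquad\text{or}\qquad X=\sum c_{nm}\big(\xi_n'\xi_m''-\mathbb E\xi_n'\xi_m''\big)
$$
*with deterministic coefficients. Let the family be indexed by at most $N^C$ labels and by boundedly many real parameters in $[-N^C,N^C]$, on which the coefficients depend with Lipschitz constant $N^C$. Suppose that the coefficient array has Euclidean norm at most $Y\ge N^{-C}$, where $Y$ may depend on the label. Then $\|X\|_{L^p}\le C_pY$ for every $p\ge2$, and $X\prec Y$.*

*Proof* Burkholder's inequality [4] and Minkowski's inequality give
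$$
\Big\|\sum d_n\Big\|_{L^p}^2\le C_p\sum\|d_n\|_{L^p}^2\tag{2.5}
$$
for martingale differences $d_n$. This bounds the linear forms and the diagonal part of the quadratic forms. Applying it twice bounds each of the parts $m<n$ and $m>n$.

Restrict the real parameters to a grid of mesh $N^{-C'}$. There are then polynomially many forms. Markov's inequality with large $p$, and the Borel–Cantelli lemma, give $X\prec Y$ on the grid. In particular $\max_{W_k}\|\xi_n\|\prec1$. For large $C'$, the Lipschitz condition extends the bound to all parameters. □

In particular, for all intervals $I\subset W_k$,
$$
\Big\|\sum_{n\in I}r_n\Big\|\prec\sigma|I|^{1/2},\qquad \sum_{n\in W_k}\|r_n\|^2\prec\sigma^2N=N^{2\theta-1}.\tag{2.6}
$$
So the first hypothesis of Lemma 2.3 holds almost surely if $\theta<1/2$.

Kirszbraun's theorem [8] states that a nonexpansive map from a subset of one Hilbert space into another has a nonexpansive extension to the whole space. We need a version with defects. A related result for Fitzpatrick functions is due to Martínez-Legaz and Svaiter [13].

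**Lemma 2.5** *Let $(w_i,g_i,\varepsilon_i)\in H\times H\times[0,\infty)$ be a countable family with*
$$
\langle g_i-g_j,w_i-w_j\rangle-\|g_i-g_j\|^2\ge-\varepsilon_i-\varepsilon_j .
$$
*Then there is a $1$-inverse strongly monotone $B\colon H\to H$ such that*
$$
\langle Bw-g_i,w-w_i\rangle-\|Bw-g_i\|^2\ge-\varepsilon_i\qquad\text{for all } w\in H \text{ and all } i.
$$

*Proof* Let $(\delta_i)$ be orthonormal in $\ell^2$. The hypothesis says that $(w_i,2\sqrt{\varepsilon_i}\,\delta_i)\mapsto w_i-2g_i$ is nonexpansive. Extend it to a nonexpansive $R\colon H\oplus\ell^2\to H$ and put $Bw=\frac12(w-R(w,0))$. Then $\mathrm{Id}-2B$ is nonexpansive, and
$$\|(w-2Bw)-(w_i-2g_i)\|^2\le\|w-w_i\|^2+4\varepsilon_i.$$
Expanding the squares gives both assertions. □

## 3 Main results

We first bound the correlation between the noise and an arbitrary almost monotone path. In each window let $r(t)=r_n/\tau_n$ for $t_n\le t<t_{n+1}$.

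**Lemma 3.1** *Almost surely, for every $\eta>0$, the following holds in all sufficiently late windows. Let $T=t_{n'}$ with $n_k<n'\le n_{k+1}$, let $x\colon[0,T]\to H$ be Lipschitz, and put*
$$
v=r-\dot x,\qquad M(t,t')=\langle v(t),x(t')\rangle+\langle v(t'),x(t)\rangle .
$$
*Suppose that a number $P\ge\sigma\sqrt N$ and a function $\mu\ge0$ satisfy*
$$
\sup\|x\|\le P,\qquad \int_0^T\|\dot x\|^2\le P^2,\qquad \int_0^T\mu\le P^2,\qquad M(t,t')\le\mu(t)+\mu(t')\ \text{ a.e.}
$$
*Then $\big|\int_0^T\langle r,x\rangle\big|\le\sigma N^{7/12+\eta}P$.*

*Proof* By scaling we may take $\sigma=1$. Lemma 2.4 will be applied only to expressions that do not involve $x$, so all estimates are uniform in $x$. The case $T<8$ follows from $\sup\|r\|\prec1$. Assume $T\ge8$.

*Step 1: an integral bound for $M$.* For $s\ge0$,
$$
\frac d{dt}\langle x(t),x(t+s)\rangle=-M(t,t+s)+\langle r(t),x(t+s)\rangle+\langle r(t+s),x(t)\rangle .
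$$
Integrate over $0\le t\le T-s$ and $0\le s\le d$, where $1\le d\le T$. By the symmetry of $M$,
$$
-\iint_{|t-t'|\le d}M\le4dP^2+2P\int_0^T\Big\|\int_{|t'-t|\le d}r(t')\,dt'\Big\|\,dt ,
$$
where all variables lie in $[0,T]$. The inner integral is $\prec\sqrt d$ by (2.6). Also $|M|\le2\mu(t)+2\mu(t')-M$. Therefore
$$
\iint_{|t-t'|\le d}|M|\prec dP^2+\sqrt d\,NP,\qquad \iint_{[0,T]^2}|M|\prec NP^2.\tag{3.1}
$$

*Step 2: reduction to one scale.* For $h=2^{-i}T$, let $\Pi_h$ be the operator of averaging over the dyadic intervals of length $h$. Take such an $h_0\in[1,2)$ and write
$$
r=\Pi_{T/8}r+\sum_{h_0\le h\le T/8}(\Pi_{h/2}-\Pi_h)r+(r-\Pi_{h_0/2}r).
$$
The first term contributes $\prec\sqrt NP$ to $\int\langle r,x\rangle$, by (2.6). The last contributes at most
$$\|r\|_{L^2}\|x-\Pi_{h_0/2}x\|_{L^2}\prec\sqrt NP.$$

There are $O(\log N)$ remaining scales. Fix one of them, a coordinate $r'$ of $r$, and one half of $[0,T]$. Let $\psi_j$ equal $1$ and $-1$ on the two halves of $[jh,(j+1)h)$, and zero elsewhere. Put
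$$
S_j=\int\psi_jr',\qquad b=h^{-1}\sum_jS_j\psi_j,
$$
where the sum is over the chosen half. It suffices to prove $\|\int bx\|\prec N^{7/12}P$.

Let $m_h=\min\{h,T/h\}$ and $L=\lceil m_h^{2/3}\rceil$. As $T/h$ is a power of two and at least $8$, we have $Lh\le T/2$. Since $m_h\le\sqrt T$ and $hm_h\le T\lesssim N$,
$$
m_h/L+\sqrt L\lesssim N^{1/6},\qquad L\sqrt h\lesssim N^{7/12}.\tag{3.2}
$$
Let $\Sigma=[0,Lh]$ for the left half and $\Sigma=[-Lh,0]$ for the right half. For $s\in\Sigma$ define
$$
V(s)=\int b(t)x(t+s)\,dt,\qquad Y(s)=\int b(t)r(t+s)\,dt .
$$
We must bound $V(0)$.

*Step 3: some shift of $V$ is small.* The vectors $X_j=h^{-1}\int\psi_jx$ satisfy both $\|X_j\|\le P$ and $\|X_j\|^2\le h\int_{jh}^{(j+1)h}\|\dot x\|^2$. Hence $\sum\|X_j\|^2\le m_hP^2$. Lemma 2.4 gives
$$\sup_\omega\Big|\sum_jS_je^{\mathrm ij\omega}\Big|\prec\sqrt N.$$
Since $V(lh)=\sum_jS_jX_{j+l}$, Parseval's identity yields $\sum_{lh\in\Sigma}\|V(lh)\|^2\prec Nm_hP^2$. Thus
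$$
\min_\Sigma\|V\|^2\prec N^{7/6}P^2.\tag{3.3}
$$

*Step 4: the norm of $V$ changes slowly.* For $s_1<s_2$ in $\Sigma$, differentiation gives
$$
\|V(s_2)\|^2-\|V(s_1)\|^2=-\iint MG+2\int_{s_1}^{s_2}\langle V,Y\rangle,\tag{3.4}
$$
where $G(t,t')=\int_{s_1}^{s_2}b(t-s)b(t'-s)\,ds$.

Write $b(t)=\sum c_n(t)\xi_n'$. Each $c_n$ has supremum and total variation $O(1/h)$, and is supported within $O(h)$ of $t_n$. Consequently $G(t,t')$ is a quadratic form with $O(Lh^2)$ nonzero coefficients, each of size $O(1/h)$. Its mean is $O(L)$ and vanishes unless $|t-t'|\le Ch$.

Likewise, each coordinate of $Y(s)$ has $O(Nh)$ nonzero coefficients of size $O(1/h)$. Its mean is $O(N/h)$ and vanishes unless $|s|\le Ch$. All these coefficients are Lipschitz in $t,t',s_1,s_2,s$. By Lemma 2.4,
$$
|G(t,t')|\prec\sqrt L+L\,\mathbf 1_{\{|t-t'|\le Ch\}},\qquad \int_\Sigma\|Y\|\prec N+Lh\sqrt{N/h}.
$$
Using (3.1), (3.2) and $P\ge\sqrt N$, we obtain
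$$
\iint|MG|\prec\sqrt L\,NP^2+LhP^2+L\sqrt h\,NP\lesssim N^{7/6}P^2
$$
and $\int_\Sigma\|Y\|\prec N^{13/12}\le N^{7/12}P$.

Let $V^*=\max_\Sigma\|V\|$. Then (3.3) and (3.4) give $(V^*)^2\prec N^{7/6}P^2+N^{7/12}PV^*$. Hence $V^*\prec N^{7/12}P$, as required. □

**Theorem 3.2** *Assume* (a)–(d) *and $\theta<5/12$. Then almost surely $(e_n)$ is admissible for the class of all problems.*

*Proof* Fix a realization for which (2.6) and Lemma 3.1 hold. Take any problem and any initial point. In a late window, let $x(t)$ be the piecewise linear function with $x(t_n)=x_n$. By (2.1), $v(t)=v_n$ on $[t_n,t_{n+1})$. For $t$ in this interval and $t'\in[t_m,t_{m+1})$,
$$
\langle v(t),x(t')\rangle\le\langle g_n,x_m\rangle+\|g_n\|\,\|x_{m+1}-x_m\|+Q\|v_n-g_n\|.
$$
By (2.2) and (2.3), $M(t,t')\le C(\mu_n+\mu_m)$. Hence the hypotheses of Lemma 3.1 hold with $P=CQ$.

Since $\int_{t_n}^{t_{n+1}}\langle r,x\rangle=\frac12\langle r_n,x_n+x_{n+1}\rangle$, we get
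$$
\Big|\sum_{n_k\le n<n'}\langle r_n,x_n\rangle\Big|\lesssim N^{\theta-5/12+\eta}Q+\Big(\sum_{W_k}\|r_n\|^2\Big)^{1/2}Q .
$$
For $\eta<5/12-\theta$ this is $o(Q)$, and Lemma 2.3 applies. □

Adding a sequence $e_n'\to0$ to the errors preserves admissibility. Indeed, the distance $d_n$ between the two orbits satisfies $d_{n+1}\le(1-\gamma_n)d_n+\gamma_n\|e_n'\|$. Thus the noise in Theorem 3.2 can be superposed on the errors allowed in [6].

We turn to the counterexample. Fix a unit vector $u_0\in H_0$ with $\mathbb E\langle\xi_1,u_0\rangle^2>0$. The next lemma constructs, in one window, an almost monotone orbit that extracts energy from the noise.

**Lemma 3.3** *Let $5/12<\theta\le1/2$, $0<\eta<\theta-5/12$ and $\Lambda=N^{\theta-5/12-\eta}$. Almost surely, every sufficiently late window contains indices $n_-<n_+$ with the following property. In $\mathcal K=L^2(\mathbb R)\oplus\mathbb R$ there are a unit vector $u$ and vectors $\hat z_n$, $\hat g_n$, $\hat w_n=\hat z_n-\lambda_n\hat g_n$ such that, for $n_-\le n,m<n_+$:*

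1. *$\hat z_{n+1}=\alpha_n\hat z_n+\beta_n\hat w_n+\langle r_n,u_0\rangle u$;*
2. *$\|\hat z_{n_-}\|=o(\Lambda)$ and $\|\hat z_{n_+}\|\ge c\Lambda$;*
3. *$\langle\hat g_n-\hat g_m,\hat w_n-\hat w_m\rangle-\|\hat g_n-\hat g_m\|^2\ge-\Lambda^2N^{-1-\eta}$;*
4. *$\langle\hat g_n,\hat w_n\rangle-2\|\hat g_n\|^2>0$;*
5. *$|\langle\hat g_n,u\rangle|+|\langle\hat w_n,u\rangle|=o(1)$, uniformly in $n$.*

*Proof* Write $\langle r_n,u_0\rangle=\sigma a_n\xi_n'$, where $\xi_n'$ has variance one and $a_n\asymp1$. Set
$$
h=N^{1/2},\qquad \ell=N^{5/6},\qquad \rho=N^{1/6-2\eta}.
$$
Then $\rho\ge1$ and $\Lambda^2=\sigma^2\rho N$. Let $T=t_{n_{k+1}}\asymp N$, and let $n_-,\dots,n_+$ be the indices with $t_n\in[T/3,2T/3]$.

*Step 1: the moving profile.* Choose $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$, and put $u(s)=h^{-1/2}\chi(s/h)$. Choose a smooth even function $\varphi_0$ that equals $1$ on $[0,1]$, is nonincreasing on $[1,2]$, and vanishes on $[2,\infty)$. Put $\varphi(s)=\varphi_0(s/\ell)$. Then $K=-(\varphi^2)'$, restricted to $s>0$, is a probability density supported in $[\ell,2\ell]$, and $K\lesssim1/\ell$.

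With $j$ ranging over the window, define
$$
p(s)=\sum_j\sqrt{\tau_j}\,\xi_j'\,u(s-t_{j+1}),\qquad b(s)=\sum_ja_j\xi_j'\,u(s-t_{j+1}),
$$
$$
U_n(s)=\rho\,p(t_n+s)+\sum_{j<n}a_j\xi_j'\,u(t_n+s-t_{j+1}),\qquad y_n=\varphi U_n .
$$
These definitions give $U_{n+1}(s)=U_n(s+\tau_n)+a_n\xi_n'u(s)$. They also give
$$
U_n(s)=\rho p(t_n+s)\quad(s\ge\ell),\qquad U_n(s)=(\rho p+b)(t_n+s)\quad(s\le-\ell).\tag{3.5}
$$
Put
$$
f_n=-\varphi\,\frac{U_n(\cdot+\tau_n)-U_n}{\tau_n}-\frac{\gamma_n}{\tau_n}y_n,\qquad D_n=-\varphi U_n' .
$$
Since $\varphi u=u$,
$$
y_{n+1}=(1-\gamma_n)y_n-\tau_nf_n+a_n\xi_n'u .\tag{3.6}
$$

By Lemma 2.4, $\sup_s|U_n^{(i)}(s)|\prec\rho h^{-i}$ for $i=0,1,2$. Taylor's formula and $h^2=N$ therefore imply
$$
\|y_n\|\prec\rho\sqrt\ell,\qquad \|f_n\|\prec\rho\sqrt{\ell/N},\qquad \|f_n-D_n\|\prec\rho\sqrt\ell/N.\tag{3.7}
$$
As $\|u\|_{L^1}\lesssim\sqrt h$, we also have
$$
|\langle y_n,u\rangle|+|\langle f_n,u\rangle|\prec\rho N^{1/4}.\tag{3.8}
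$$

*Step 2: almost monotonicity.* Let $\Phi(n,m)=\langle D_n,y_m\rangle+\langle D_m,y_n\rangle$. Integration by parts and (3.5) give
$$
\Phi(n,m)=\int K(s)\Big[(\rho p+b)(t_n-s)\,(\rho p+b)(t_m-s)-\rho^2p(t_n+s)\,p(t_m+s)\Big]ds .
$$
This quadratic form has $O(\ell h)$ nonzero coefficients, each of size $O(\rho^2/\ell)$. Hence
$$
|\Phi-\mathbb E\Phi|\prec\rho^2\sqrt{h/\ell}=\rho^2N^{-1/6}.
$$

All the points $t_n\pm s$ in the integral are at distance at least $cN$ from the ends of $[0,T]$. For such points $t,t'$, a Riemann sum estimate gives
$$
\mathbb E\,p(t)p(t')=\sum_j\tau_ju(t-t_{j+1})u(t'-t_{j+1})=\int u(s)u(s+t'-t)\,ds+O(1/h).
$$
The last integral depends only on $t'-t$. Thus the two terms containing $\rho^2$ cancel in the mean, up to $O(\rho^2/h)$. We obtain $\mathbb E\Phi=\Psi+O(\rho^2/h)$, where
$$
\Psi(n,m)=\int K(s)\sum_j\big(2\rho a_j\sqrt{\tau_j}+a_j^2\big)\,u(t_n-s-t_{j+1})\,u(t_m-s-t_{j+1})\,ds .
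$$
The kernel $\Psi$ is positive semidefinite, and $\Psi(n,n)\ge c\rho$.

Let $\bar y_n=y_n-\lambda_nf_n$. By (3.7), both $\|f_n\|^2$ and $|\langle f_n,\bar y_m\rangle-\langle D_n,y_m\rangle|$ are $\prec\rho^2\ell/N$. Now
$$\rho^2\ell/N=\rho^2N^{-1/6}=\rho N^{-2\eta}.$$
Moreover,
$$\langle D_n-D_m,y_n-y_m\rangle=\tfrac12\Phi(n,n)+\tfrac12\Phi(m,m)-\Phi(n,m),\qquad \langle D_n,y_n\rangle=\tfrac12\Phi(n,n).$$
Consequently, for some $c_1>0$ and all late windows,
$$
\langle f_n-f_m,\bar y_n-\bar y_m\rangle-\|f_n-f_m\|^2\ge-\rho N^{-\eta},\qquad \langle f_n,\bar y_n\rangle-2\|f_n\|^2\ge c_1\rho .\tag{3.9}
$$

*Step 3: storing the surplus.* Let $\delta=c_2\sqrt{\rho/N}$, and define
$$\zeta_{n_-}=0,\qquad \zeta_{n+1}=(1-\gamma_n)\zeta_n+\tau_n\delta.$$
Then $0\le\zeta_n\le\delta T$ and $\zeta_{n_+}\ge c\delta N$. Choose the constant $c_2>0$ so small that $\delta(\zeta_n+\lambda_n\delta)+2\delta^2\le c_1\rho/2$. Put
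$$
\hat z_n=\sigma(y_n,\zeta_n),\qquad \hat g_n=\sigma(f_n,-\delta),
$$
and identify $u$ with $(u,0)$.

Property 1 follows from (3.6). Property 2 follows from $\|y_n\|^2\prec\rho N^{1-2\eta}$ and $\zeta_{n_+}\ge c\sqrt{\rho N}$. The last coordinate of $\hat g_n$ is constant, so the first inequality of (3.9) gives property 3. The second inequality and the choice of $c_2$ give property 4. Finally, $\sigma\rho N^{1/4}\le N^{-1/12}$, so (3.8) gives property 5. □

**Theorem 3.4** *Assume* (a)–(d)*, $\theta>5/12$ and $\dim H=\infty$. Then almost surely there is a $1$-inverse strongly monotone operator $B\colon H\to H$ with $B0=0$ such that, for $A=0$ and every $z_1\in H$, the sequence (1.1) is unbounded. If $\theta>1/2$, one can take $B=0$, in any dimension.*

*Proof* First let $\theta>1/2$ and $A=B=0$. Then $z_{n_{k+1}}=\pi_kz_{n_k}+Y_k$, with independent vectors $Y_k$. The variance of $\langle Y_k,u_0\rangle$ is of order $N^{2\theta-1}\to\infty$, and its $L^4$ and $L^2$ norms are comparable by Lemma 2.4. The Paley–Zygmund inequality and the second Borel–Cantelli lemma show that $(Y_k)$ is almost surely unbounded. Hence so is $(z_n)$.

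Now let $5/12<\theta\le1/2$, and fix a realization for which Lemma 3.3 holds. Let $H_1$ be the orthogonal complement of $H_0\cap u_0^\perp$. Choose mutually orthogonal infinite-dimensional closed subspaces $E_1,E_2,\dots$ of $H_1\cap u_0^\perp$.

We select a sequence of windows inductively. The configuration of the $j$-th selected window is embedded by a linear isometry of $\mathcal K$ into $\mathbb Ru_0\oplus E_j$ that sends $u$ to $u_0$. If $n$ and $m$ belong to different selected windows, then
$$
\begin{aligned}
&\langle\hat g_n-\hat g_m,\hat w_n-\hat w_m\rangle-\|\hat g_n-\hat g_m\|^2\\
&\qquad\ge\big(\langle\hat g_n,\hat w_n\rangle-2\|\hat g_n\|^2\big)+\big(\langle\hat g_m,\hat w_m\rangle-2\|\hat g_m\|^2\big)\\
&\qquad\quad-\langle\hat g_n,u_0\rangle\langle\hat w_m,u_0\rangle-\langle\hat g_m,u_0\rangle\langle\hat w_n,u_0\rangle .
\end{aligned}
$$
At each stage only finitely many points have been chosen. By properties 4 and 5, we can take the next window so late that all these expressions are nonnegative.

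Assign the defect $\varepsilon_n=\Lambda^2N^{-1-\eta}$ to each pair $(\hat w_n,\hat g_n)$, and adjoin the pair $(0,0)$ with defect zero. By properties 3 and 4 and the choice of the windows, Lemma 2.5 applies in $H_1$. It gives a $1$-inverse strongly monotone operator $B_1$ with $B_10=0$ and
$$
\langle B_1w-\hat g_n,w-\hat w_n\rangle\ge-\varepsilon_n\qquad(w\in H_1).
$$
Put $B=B_1P_{H_1}$. This operator is $1$-inverse strongly monotone on $H$, and hence maximal monotone.

The projection of (1.1) onto $H_1$ is the same algorithm for $B_1$, with error terms $\langle r_n,u_0\rangle u_0$. Denote the projected sequences again by $z_n,w_n$. From $z_n=w_n+\lambda_nB_1w_n$ and $\hat z_n=\hat w_n+\lambda_n\hat g_n$ we get
$$
\|w_n-\hat w_n\|^2\le\|z_n-\hat z_n\|^2+2\lambda_n\varepsilon_n .
$$
Property 1 and convexity now give $\|z_{n+1}-\hat z_{n+1}\|^2\le\|z_n-\hat z_n\|^2+2\tau_n\varepsilon_n$. In each selected window, therefore,
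$$
\|z_{n_+}-\hat z_{n_+}\|^2\le\|z_{n_-}-\hat z_{n_-}\|^2+C\Lambda^2N^{-\eta}.
$$
Recall that $\Lambda\to\infty$. If $(z_n)$ were bounded, property 2 would make the right side $o(\Lambda^2)$ and the left side at least $c\Lambda^2$. This is impossible. □

For $5/12<\theta<1/2$, the operator in Theorem 3.4 must depend on the errors. If the step size is constant, it must also be nonlinear. Both facts follow from the next theorem.

**Theorem 3.5** *Assume* (a)–(d) *and $\theta<1/2$.*

(i) *For each fixed problem, $(e_n)$ is almost surely admissible.*

(ii) *If $\lambda_n=\lambda$ is constant, then almost surely $(e_n)$ is admissible for the class of all problems in which $A$ and $B$ have affine graphs.*

*Proof* (i) Fix $z_1$ and put $R_n=1+\max_{n_k\le j\le n}\|x_j\|$. The variables $\langle r_n,x_n\rangle/R_n$ are martingale differences. By (2.5), Markov's inequality and the Borel–Cantelli lemma, their partial sums in a window are $\prec\sigma\sqrt N$. Since $R_n$ is nondecreasing and at most $2Q$, Abel summation gives
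$$\Big|\sum_{n_k\le n<n'}\langle r_n,x_n\rangle\Big|\prec N^{\theta-1/2}Q.$$
Lemma 2.3 applies. Two orbits with the same errors approach each other by the factors $1-\gamma_n$, so convergence holds for all $z_1$.

(ii) Let $S$ be the linear part of $J_\lambda(\mathrm{Id}-\lambda A)$, so that $\|S\|\le1$. The orbit without errors converges to $q$ by Lemma 2.3. Its difference $d_n$ from the orbit with errors satisfies $d_{n+1}=(\alpha_n+\beta_nS)d_n+r_n$.

The errors of the current window contribute $\sum_{n_k\le j<n}p_{j,n}(S)r_j$ to $d_n$, where
$$p_{j,n}(\zeta)=\prod_{j<i<n}(\alpha_i+\beta_i\zeta).$$
Von Neumann's inequality [19] states that $\|p(S)\|\le\max_{|\zeta|=1}|p(\zeta)|$ for every polynomial $p$. Apply it to each coordinate of the noise. Since $|p_{j,n}|\le1$ on the unit circle, Lemma 2.4 bounds the contribution by $\prec\sigma\sqrt N$, uniformly in $S$. Hence $\|d_{n_{k+1}}\|\le\pi_k\|d_{n_k}\|+o(1)$, and $\|d_n\|\le\|d_{n_k}\|+o(1)$ inside the window. Thus $d_n\to0$. □

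## 4 Applications

We now consider the two applications discussed in [6]. They turn out to have different critical exponents.

Let $C\subset H$ be nonempty, closed and convex. Let $F\colon C\times C\to\mathbb R$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. Suppose that $F$ is upper semicontinuous on segments in its first variable, and convex and lower semicontinuous in its second. The equilibrium problem asks for $z\in C$ with $F(z,y)\ge0$ for all $y\in C$.

By Hadjisavvas and Khatibzadeh [7], the operator
$$
B^Fx=\{x^*:F(x,y)\ge\langle x^*,y-x\rangle\ \text{ for all }y\in C\}\qquad(x\in C)
$$
is maximal monotone. Its zeros are the equilibria. For $A=0$ and $B=B^F$, algorithm (1.1) becomes
$$
\begin{cases}w_n\in C,\quad \lambda_nF(w_n,y)+\langle y-w_n,w_n-z_n\rangle\ge0\quad(y\in C),\\ z_{n+1}=\alpha_nz_n+\beta_nw_n+\gamma_ne_n.\end{cases}\tag{4.1}
$$

**Theorem 4.1** *Assume* (a)–(d)*. If $\theta<5/12$, then almost surely (4.1) converges strongly to the least-norm equilibrium for every such $F$ that has an equilibrium, and every $z_1$. If $\theta>5/12$ and $\dim H=\infty$, then almost surely there is such an $F$, continuous on $H\times H$ and having $0$ as an equilibrium, for which every orbit of (4.1) is unbounded.*

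*Proof* The first assertion is a case of Theorem 3.2. For the second, take $F(x,y)=\langle Bx,y-x\rangle$ with $B$ from Theorem 3.4. □

A *composite convex program* is a problem with $A=\nabla f_1$ and $B=\partial f_2$. Here $f_1$ is convex with a $(1/\alpha)$-Lipschitz gradient, $f_2$ is proper, convex and lower semicontinuous, and $f=f_1+f_2$ has a minimizer.

**Theorem 4.2** *Assume* (a)–(d)*. If $\theta<1/2$, then almost surely $(e_n)$ is admissible for the class of all composite convex programs. If $\theta>1/2$, then almost surely it is not.*

*Proof* The second assertion follows from Theorem 3.4 with $f=0$. For the first, fix a realization satisfying (2.6), a program and an initial point.

The subgradient inequalities and the descent inequality for $f_1$ give
$$
f(y)\ge f(w_n)+\langle g_n,y-w_n\rangle-\frac{\|w_n-z_n\|^2}{2\alpha}\qquad(y\in H).
$$
Taking $y=q$ gives $0\le f(w_n)-f(q)\le C\nu_n$. Taking $y=w_m$ then gives $\langle g_n,x_m-x_n\rangle\le C(\nu_n+\nu_m)$. With (2.1) and (2.3), this implies, for $j,m$ in a late window,
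$$
\|x_{j+1}-x_m\|^2-\|x_j-x_m\|^2\le C(\mu_j+\mu_m)+2\langle r_j,x_j-x_m\rangle.\tag{4.2}
$$

For $0\le i\le\lceil\log_2N\rceil$, divide the window into consecutive *blocks* of level $i$. These have length $2^i$, except that the last may be shorter. For a block $I$, let $\bar x_I$ be the mean of $x_n$ over $I$, and put
$$
V(I)=\frac1{|I|}\sum_{n\in I}\|x_n-\bar x_I\|^2=\frac1{|I|^2}\sum_{\substack{m,n\in I\\ m<n}}\|x_n-x_m\|^2 .
$$
Fix $0<\eta<1/2-\theta$ and let $\Gamma=\sigma N^\eta$. By (2.6), the sum of $r_n$ over any interval $I''$ has norm at most $\Gamma|I''|^{1/2}$.

A block $I$ has at most two children $I'$ at the next lower level, and each satisfies $|I'|\,\|\bar x_{I'}-\bar x_I\|^2\le|I|V(I)$. Telescoping the means therefore gives, for every interval $I''\subset I$,
$$
\Big|\sum_{n\in I''}\langle r_n,x_n-\bar x_I\rangle\Big|\le2\Gamma\sum_{I'\preceq I}\sqrt{|I'|V(I')}.\tag{4.3}
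$$
Here $I'\preceq I$ ranges over $I$ and all its descendants.

Sum (4.2) over $m\le j<n$, and write $x_j-x_m=(x_j-\bar x_I)+(\bar x_I-x_m)$. Apply (4.3) and average over the pairs $m<n$ in $I$. This gives
$$
V(I)\lesssim\sum_{j\in I}\mu_j+\Gamma\sum_{I'\preceq I}\sqrt{|I'|V(I')}.
$$
Let $V^*$ be the largest, over all levels, of the sum of $V(I)$ over the blocks of that level. By the Cauchy–Schwarz inequality,
$$V^*\lesssim Q^2+\Gamma\sqrt N\,(\log N)\sqrt{V^*}.$$
Since $\Gamma\sqrt N\log N\to0$, we obtain $V^*\lesssim Q^2$. Finally, (4.3) for the whole window yields
$$
\Big|\sum_{n_k\le n<n'}\langle r_n,x_n\rangle\Big|\lesssim\Gamma\sqrt N\,(\log N)\,Q=o(Q).
$$
Lemma 2.3 completes the proof. □

Taking the $\xi_n$ to be random signs times a fixed vector gives a purely deterministic consequence.

**Corollary 4.3** *Assume* (a)*,* (c) *and* (d)*, with $\lambda_n$ constant. Let $\dim H=\infty$, let $u$ be a unit vector, and let $5/12<\theta<1/2$. There is a choice of signs such that $e_n=\pm\gamma_n^{-\theta}u$ is admissible for every affine problem and every composite convex program, but makes all orbits of (1.1) unbounded for $A=0$ and some Lipschitz monotone operator $B$ with $B0=0$.*

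*Proof* Almost every choice of signs satisfies Theorems 3.4, 3.5(ii) and 4.2. □

We have not decided the endpoint $\theta=5/12$. Nor have we found the critical exponent when $H$ is finite-dimensional, or when the noise has infinite-dimensional range.

## References

1. Bauschke, H.H.; Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
2. Boikanyo, O.A.; Moroşanu, G.: A proximal point algorithm converging strongly for general errors. Optim. Lett. **4**, 635–641 (2010)
3. Bravo, M.; Cominetti, R.: Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. SIAM J. Control Optim. **62**, 191–219 (2024)
4. Burkholder, D.L.: Distribution function inequalities for martingales. Ann. Probab. **1**, 19–42 (1973)
5. Combettes, P.L.; Pesquet, J.-C.: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. **25**, 1221–1248 (2015)
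6. Dadashi, V.; Postolache, M.: Forward–backward splitting algorithm for fixed point problems and zeros of the sum of monotone operators. Arab. J. Math. **9**, 89–99 (2020)
7. Hadjisavvas, N.; Khatibzadeh, H.: Maximal monotonicity of bifunctions. Optimization **59**, 147–160 (2010)
8. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108 (1934). Hilbert space version: Valentine, F.A., Am. J. Math. **67**, 83–93 (1945)
9. Kulkarni, S.R.; Horn, C.S.: An alternative proof for convergence of stochastic approximation algorithms. IEEE Trans. Autom. Control **41**, 419–424 (1996)
10. Kushner, H.J.; Clark, D.S.: Stochastic Approximation Methods for Constrained and Unconstrained Systems. Springer, New York (1978)
11. Le, B.K.; Mordukhovich, B.S.; Théra, M.A.: Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536 (2026)
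12. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
13. Martínez-Legaz, J.-E.; Svaiter, B.F.: Minimal convex functions bounded below by the duality product. Proc. Am. Math. Soc. **136**, 873–878 (2008)
14. Moroşanu, G.: A proximal point algorithm revisited and extended. arXiv:1703.04051 (2017)
15. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
16. Ryu, E.K.; Taylor, A.B.; Bergeling, C.; Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251–2271 (2020)
17. Salem, R.; Zygmund, A.: Some properties of trigonometric series whose terms have random signs. Acta Math. **91**, 245–301 (1954)
18. van der Corput, J.G.: Diophantische Ungleichungen I. Zur Gleichverteilung modulo Eins. Acta Math. **56**, 373–456 (1931)
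19. von Neumann, J.: Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. Math. Nachr. **4**, 258–281 (1951)
20. Wang, I.-J.; Chong, E.K.P.; Kulkarni, S.R.: Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. Adv. Appl. Probab. **28**, 784–801 (1996)
21. Whittle, P.: Bounds for the moments of linear and quadratic forms in independent variables. Theory Probab. Appl. **5**, 302–305 (1960)
22. Wiener, N.; Wintner, A.: Harmonic analysis and ergodic theory. Am. J. Math. **63**, 415–426 (1941)
23. Yao, Y.; Shahzad, N.: Strong convergence of a proximal point algorithm with general errors. Optim. Lett. **6**, 621–628 (2012)
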